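# Tight Bounds on the Number of Updates in Private Cut Release

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how often a differentially private mechanism must change its state in order to answer cut queries on a graph with $n$ vertices and at most $m$ edges. The mechanisms of Gupta, Roth and Ullman change state only when an *iterative database construction* updates its hypothesis. They reach error $\alpha$ with $O((m/\alpha)^2\log n)$ or $O(mn^2/\alpha^2)$ updates. We prove lower bounds for arbitrary mechanisms, with unlimited time and memory and full access to the graph, and we determine the optimal worst-case number of updates up to a constant factor. The tight bounds assume constant $\epsilon\le 1$, inverse-polynomial $\delta\le 1/n$, a sufficiently large polynomial number of queries, and $\alpha\ge C\sqrt m\log n$.

For adaptively chosen queries and $\alpha\le c\min\{m,\sqrt{mn}\}$, the optimum is $\Theta((m/\alpha)^2\log(n^2/m))$, where advancing a round counter counts as a change of state. Thus the Frieze/Kannan construction is optimal on dense graphs, and multiplicative weights is optimal when $m\le n^{2-\Omega(1)}$.

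For queries fixed in advance, each to be answered accurately with probability $19/20$, and $\alpha\le c\min\{m,n\}$, the optimum is $\Theta((m/\alpha)^2\log(n/\alpha))$, even if a round counter is free. We attain it by combining multiplicative weights with randomized response. Randomized response alone has error $O(n)$ and makes no updates, so for $m\ge n$, improving on it by a large constant factor already costs $\Omega(m^2/n^2)$ updates.

## 1 Introduction

Suppose that a bank holds a graph whose vertices are accounts and whose edges record payments. Analysts want to know how many payments link one group of accounts to another, and the bank wants each payment to be protected by differential privacy [DMNS06].

Gupta, Roth and Ullman [GRU12] give the bank two kinds of solution. Let the graph have $n$ vertices and at most $m$ edges, and let $\epsilon$ be constant. The first solution is randomized response: add noise to every entry of the adjacency matrix, once. Any fixed cut is then answered with error $O(n)$, and nothing needs to be maintained afterwards.

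The second solution uses an *iterative database construction* (IDC). The bank answers from a hypothesis graph, and updates the hypothesis whenever a query exposes an error of about $\alpha$. This gives error $\tilde O(\sqrt m)$ on polynomially many queries, which is far better on sparse graphs.

The central quantity in that framework is the number $B(\alpha)$ of updates. It determines the error of the resulting mechanism. It is also a cost in its own right, since an update is exactly the occasion on which a service must write to storage, invalidate cached answers or synchronize its replicas. The multiplicative weights IDC has $B(\alpha)=O((m/\alpha)^2\log n)$, and the Frieze/Kannan IDC has $B(\alpha)=O(mn^2/\alpha^2)$.

How far can these numbers be reduced? A mistake lower bound from online learning would not settle the question. An IDC makes mistakes because it does not know the graph, but the bank does know it. Without privacy the bank would need no updates at all. With privacy, it could start from a carefully chosen private release, consult the graph on every query, or abandon hypotheses altogether.

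We show that none of this saves more than a logarithmic factor, until the error nearly reaches the level at which no updates are needed. We also determine the logarithmic factor. Table 1 gives the bounds.

| Analyst | Range of $\alpha$ | Optimal number of updates (this paper) | No updates are needed once $\alpha$ reaches |
|---|---|---|---|
| Adaptive | $C\sqrt m\log n\le\alpha\le c\min\{m,\sqrt{mn}\}$ | $\Theta\left(\frac{m^2}{\alpha^2}\log\frac{n^2}{m}\right)$ | $\min\{m,\tilde O(\sqrt{mn})\}$ [GRU12, EKKL20] |
| Oblivious | $C\sqrt m\log n\le\alpha\le c\min\{m,n\}$ | $\Theta\left(\frac{m^2}{\alpha^2}\log\frac{n}{\alpha}\right)$ | $\min\{m,O(n)\}$ [GRU12] |

**Table 1.** Worst-case number of updates for $k$ cut queries. Here $\epsilon\le1$ is constant, $n^{-O(1)}\le\delta\le1/n$, and $n^{16}\le k\le n^{O(1)}$. In the second row, $k\ge C\alpha^2$ is enough. The failure probability is $1/20$, for the whole interaction in the first row and for each query in the second. In the first row the mechanism is not told the round number. The upper bound of [GRU12] is $O(\frac{m^2}{\alpha^2}\min\{\log n,\frac{n^2}{m}\})$ in both rows.

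### 1.1 Our Results and Techniques

We call a round an *update* if the state of the mechanism changes in that round (Section 3). The state may have any size, may contain the graph, and need not be private. A single update may rewrite all of it.

Our first lower bound (Section 4) is for oblivious analysts. It shows an abrupt transition at the error of randomized response. For example, when $m=n^{3/2}$, error $Cn$ needs no updates, while error $cn$ needs $\Theta(n)$.

Our second lower bound (Section 5) is for adaptive analysts. It holds up to error $c\min\{m,\sqrt{mn/\epsilon}\}$, which is within logarithmic factors of the error at which one synthetic graph answers every cut. It shows that both IDCs above have optimal update bounds in their respective density ranges, among all private mechanisms.

Both proofs have two parts. An analyst who knows the graph asks random queries, each biased by $\theta\approx\alpha/m$ towards every edge. We first show that accurate answers must point to the edges. By privacy, they must still point to an edge after it is removed from the mechanism's input and left in the analyst's copy. The mechanism can achieve this only by learning the edge *from the queries*.

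We then show that such learning is slow. A mechanism may inspect any number of queries and choose which ones to act on. Even so, after $W$ updates, the likelihood ratio for the position of an edge has second moment $e^{O(\theta^2W)}$. Singling out one of $b$ positions therefore takes $\Omega(\theta^{-2}\log b)$ updates.

The adaptive case has a further difficulty. An analyst who reacts to answers can be used by the mechanism as external memory. Our analyst works in independent passes, and each pass depends on a row of the adjacency matrix through only one weakly biased bit.

Finally, we give matching upper bounds (Section 6). For oblivious analysts, multiplicative weights need not locate the edges. It can stop tracking a vertex pair once the pair's weight is large, and let randomized response handle that pair from then on. This replaces $\log n$ by $\log(n/\alpha)$.

### 1.2 Related Work

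The closest earlier result is due to Dwork, Naor and Vadhan [DNV12]. They showed that a *stateless* private mechanism can accurately answer only a number of counting queries that is about quadratic in the database size. In our terms, at least one update is necessary for general counting queries. Hsu, Roth and Ullman [HRU13] continued their study of privacy for the analyst. Cohen et al. [CDK+26] proved a related negative result for mechanisms that forget a prefix of the queries. We know of no earlier lower bound, for general private mechanisms, in which the number of updates grows with $m/\alpha$.

The number of state changes was studied as a resource for non-private streaming algorithms by Jayaram, Woodruff and Zhou [JWZ24]. Space lower bounds for private algorithms, such as [DSWZ23], measure a different resource, since we allow unbounded space.

The IDC framework generalizes the mechanisms of [RR10, HR10]. The *error* of these mechanisms is nearly optimal for worst-case linear queries [BUV14, LT25]. The effect of adaptivity on error is studied in [BSU17, NT26]. For releasing all cuts, nearly tight additive bounds appear in [EKKL20, LUZ24], and bounds with relative error in [EKK+26, LM26]. These lower bounds identify errors that no mechanism can achieve. Ours concern the cost of errors that are achievable.

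We borrow several ideas.

- The random bias and the correlation score in Section 4 come from fingerprinting arguments [Tar03, BUV14, DSSUV15]. Querying a mechanism many times to measure the influence of one record follows [DNV12].
- Choosing random column signs, and then row signs in response, is the discrepancy argument behind known lower bounds for cuts [EKKL20].
- Biasing one bit at a time using estimated conditional expectations is in the spirit of tampering attacks [ACMPS14]. Predicting one part of a private input from the others appears in [MMP+10, HMST22].
- Our decoding step is a Fourier form of reconstruction [DN03, DY08].
- The unnormalized multiplicative update is standard [KW97], and a shrinking active set is used for a different purpose in [GGK+25].

## 2 Preliminaries

Logarithms are natural. The letters $c$ and $C$ denote sufficiently small and sufficiently large positive absolute constants.

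A database is a vector $D\in\{0,1\}^{\mathcal X}$ with at most $m$ ones, where $m\le N=|\mathcal X|$. Two databases are *adjacent* if they differ in one coordinate. A *linear query* is a vector $Q\in[0,1]^{\mathcal X}$, and its value is $\langle Q,D\rangle$.

An *analyst* is a randomized strategy that asks $k$ queries, one at a time. Its *view* consists of its coins, its queries and the answers.

**Definition 2.1 (Differential Privacy).** A mechanism is $(\epsilon,\delta)$-differentially private if, for every analyst, all adjacent $D,D'$, and every event $E$ of the view,
$$\Pr_D[E]\le e^\epsilon\Pr_{D'}[E]+\delta .$$

Integrating over level sets gives, for any function $Y$ of the view with values in $[0,y]$,
$$\mathbb E_DY\le e^\epsilon\,\mathbb E_{D'}Y+\delta y.\tag{1}$$

**Definition 2.2 (Accuracy).** A mechanism is *adaptively $(\alpha,\beta)$-accurate* if, for every database and every analyst, with probability at least $1-\beta$ all $k$ answers have error at most $\alpha$. It is *obliviously $(\alpha,\beta)$-accurate* if, for every database and every fixed sequence of $k$ queries, each individual answer has error at most $\alpha$ with probability at least $1-\beta$.

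As usual, these definitions range over all pairs of a database and an analyst. In particular, a copy of the database may be built into the analyst.

Adding independent $\mathrm{Lap}(1/\epsilon)$ noise to every coordinate of $D$ is $(\epsilon,0)$-differentially private [DMNS06]. Following [GRU12], we call this randomized response. Our upper bounds also use the sparse vector technique.

**Theorem 2.3 ([DNRRV09, HR10]; see [DR14, Section 3.6]).** Let $\epsilon\le1$ and $0<\delta,\beta\le1/2$. There is an $(\epsilon,\delta)$-differentially private algorithm that is given a threshold $t$, receives up to $k$ adaptively chosen functions of sensitivity one, replies $\top$ or $\bot$ to each, and halts after $B$ replies of $\top$. With probability at least $1-\beta$, every function that receives $\top$ has value at least $t-\Delta$, and every function that receives $\bot$ has value at most $t+\Delta$, where
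$$\Delta=O\left(\epsilon^{-1}\sqrt{B\log(1/\delta)}\,\log\frac{k+B}{\beta}\right).$$
Apart from the database, it stores only a counter and a noisy threshold, and these change only on a reply of $\top$.

We will often use Bessel's inequality: if $\xi_1,\xi_2,\dots$ are orthonormal random variables, then $\sum_j(\mathbb E[\xi_jZ])^2\le\mathbb EZ^2$.

**Graphs and Cuts.** A simple graph $G$ on a public set of $n$ vertices is a database over the $N=\binom n2$ vertex pairs. For disjoint vertex sets $S,T$, the *cut query* $G(S,T)$ counts the edges between $S$ and $T$. It is a linear query. Allowing $S$ and $T$ to overlap, as [GRU12] does, changes only constants in our upper bounds.

## 3 Mechanisms with Few Updates

This section defines the model, reduces cut queries to a more convenient problem, and proves the lemma that both lower bounds share.

**Definition 3.1 (Updates).** A *mechanism* consists of two randomized maps. The first takes the database to an initial state. The second takes a state and a query, and uses fresh coins to produce an answer and a next state. The mechanism is *clocked* if the second map is also given the round number, and *unclocked* otherwise.

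A round is an *update* if the next state differs from the current one. The mechanism *makes at most $W$ updates* if this bound holds with probability one for every database and every sequence of $k$ queries.

States range over an arbitrary standard Borel space. The initial state may include the database, unlimited stored randomness, and the result of any precomputation. A non-interactive release makes no updates. The online mechanism of [GRU12], run with a $B(\alpha)$-IDC, is unclocked and makes at most $B(\alpha)$ updates.

### 3.1 From Graphs to Grids

An *$(a,d,b)$-grid* has $a$ rows and $db$ columns. The columns are divided into blocks $C_1,\dots,C_d$ of size $b$. A *slot* is a pair $(i,r)\in[a]\times[d]$, and we write $\mu=ad$ for the number of slots.

A *configuration* $J$ chooses one column $J_{ir}\in C_r$ for each slot. Two configurations are adjacent if they differ in one slot. A *signed query* is a pair $u\in\{\pm1\}^a$, $v\in\{\pm1\}^{db}$. Its value is
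$$q(u,v)=\sum_{i=1}^a u_is_i,\qquad\text{where}\qquad s_i=\sum_{r=1}^d v_{J_{ir}}.$$
A *grid mechanism* holds a configuration and answers signed queries with numbers in $[-\mu,\mu]$. All the definitions above apply to it.

**Lemma 3.2.** Let $\kappa\ge1$ be an integer with $\kappa\epsilon\le1$, $a+\kappa db\le n$ and $\kappa\mu\le m$. An $(\epsilon,\delta)$-differentially private mechanism for $4k$ cut queries that makes at most $W$ updates yields a $(2,15\kappa\delta)$-differentially private grid mechanism for $k$ queries that makes at most $W$ updates. Moreover:

- an unclocked mechanism stays unclocked;
- adaptive $(\alpha,\beta)$-accuracy becomes adaptive $(4\alpha/\kappa,\beta)$-accuracy;
- oblivious $(\alpha,\beta)$-accuracy becomes oblivious $(4\alpha/\kappa,4\beta)$-accuracy.

*Proof.* Create one vertex for each row and $\kappa$ vertices for each column. For every slot $(i,r)$, join row $i$ to all $\kappa$ copies of $J_{ir}$. This gives a simple graph $G$ with $\kappa\mu$ edges.

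Let $S_x$ be the rows with $u_i=x$, and let $T_y$ be the copies of the columns with $v_j=y$. Then
$$\kappa\, q(u,v)=\sum_{x,y\in\{\pm1\}}xy\,G(S_x,T_y).$$
One round of the grid mechanism asks these four cut queries, combines the answers, and truncates the result to $[-\mu,\mu]$. The claims about accuracy and updates follow.

Changing a slot deletes $\kappa$ edges and then inserts $\kappa$ edges. Applying Definition 2.1 along these $2\kappa$ steps gives a multiplicative factor of at most $e^2$, and an additive term of at most $2\kappa e^2\delta\le15\kappa\delta$. ∎

### 3.2 What the State Can Learn

Suppose that two Markov chains have nearly equal transition probabilities. The next lemma bounds the divergence between them by the number of steps in which the chain *moves*. The total number of steps does not appear.

**Lemma 3.3.** Let $\mathbb E$ and $\mathbb E'$ refer to two Markov chains $\sigma_0,\dots,\sigma_P$ with the same initial law. Suppose that their transition kernels satisfy
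$$(1-\eta)K_p(\sigma,\cdot)\le K'_p(\sigma,\cdot)\le(1+\eta)K_p(\sigma,\cdot)$$
for all $p$ and $\sigma$, where $\eta\le1/4$. Suppose also that the first chain almost surely has at most $W$ indices $p$ with $\sigma_p\ne\sigma_{p-1}$. Then every function $g$ of the path satisfies
$$\mathbb E'|g|\le e^{3\eta^2W}\,(\mathbb E g^2)^{1/2}.$$

*Proof.* Consider one step from a state $\sigma$. Let $\ell\in[1-\eta,1+\eta]$ be its likelihood ratio, let $I$ be the indicator that the chain moves, and let $\pi=\mathbb EI$. Then $\mathbb E[(\ell-1)^2I]\le\eta^2\pi$.

On the event $I=0$ the next state is $\sigma$, so $\ell$ takes a single value $\ell_0$. Since $\mathbb E\ell=1$,
$$|\ell_0-1|(1-\pi)=\big|\mathbb E[(\ell-1)I]\big|\le\eta\pi .$$
Hence $(\ell_0-1)^2(1-\pi)\le\eta^2\pi$, and so $\mathbb E\ell^2\le1+2\eta^2\pi$.

Put $\zeta=1-4\eta^2$. Then
$$\mathbb E[\ell^2\zeta^I]=\mathbb E\ell^2-4\eta^2\,\mathbb E[\ell^2I]\le1+2\eta^2\pi-4\eta^2(1-\eta)^2\pi\le1 .$$
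The product of the factors $\ell^2\zeta^I$ along the path therefore has expectation at most one. There are at most $W$ moves, so the likelihood ratio $\mathcal L$ of the whole path satisfies $\mathbb E\mathcal L^2\le\zeta^{-W}\le e^{6\eta^2W}$. Now apply Cauchy–Schwarz to $\mathbb E'|g|=\mathbb E[\mathcal L|g|]$. ∎

We apply the lemma to analysts of the following kind.

**Definition 3.4 (Gentle Attack).** A *$\theta$-gentle attack* is a family of analysts $A_J$, one for each configuration, with two properties.

1. The analyst works in phases of a fixed length. Each phase uses fresh coins and no information from earlier phases.
2. Within a phase, row $i$ of $J$ affects the interaction only through the draw of one sign $u_i$. Given everything that precedes this draw, its mean lies in $[-\frac12,\frac12]$, and changes by at most $2\theta$ if one slot of row $i$ is changed.

Let $J$ be a uniformly random configuration. In the *real run*, $A_J$ interacts with the mechanism initialized on $J$. In the *hybrid run for slot $(i,r)$*, $A_J$ interacts with the mechanism initialized on $J'$, which is obtained from $J$ by resampling $J_{ir}$ uniformly. Privacy compares the analyst's views in these two runs.

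Write $\vec\sigma=(\sigma_0,\sigma_1,\dots)$ for the states at the phase boundaries.

**Lemma 3.5.** Consider a $\theta$-gentle attack, with $\theta\le1/16$, on a possibly clocked grid mechanism that makes at most $W$ updates. Fix a slot $(i,r)$. For $j\in C_r$, let $g_j(\vec\sigma,J)$ be a function that does not depend on the entry $J_{ir}$ of its second argument. Then
$$\mathbb E_{\rm hyb}\,|g_{J_{ir}}|\le e^{48\theta^2W}\Big(\frac1b\,\mathbb E_{\rm real}\sum_{j\in C_r}g_j^2\Big)^{1/2}.$$

*Proof.* Condition on $J'$. Then $J$ agrees with $J'$ outside the slot, $J_{ir}$ is uniform on $C_r$, and $g_j(\cdot,J)=g_j(\cdot,J')$.

Fix $J_{ir}=j$. Compare the hybrid run with the run in which the mechanism and the analyst both hold $J'$. By property 1, $\vec\sigma$ is a Markov chain in both runs, and the initial laws agree.

By property 2, the likelihood ratio of an entire phase from a given state is $(1+u_ih)/(1+u_ih')$, where $|h|,|h'|\le\frac12$ and $|h-h'|\le2\theta$. This ratio lies in $[1-4\theta,1+4\theta]$. The same bounds then hold for the law of the state at the end of the phase. Lemma 3.3 with $\eta=4\theta$ gives
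$$\mathbb E_{\rm hyb}\big[\,|g_j|\;\big|\;J',\,J_{ir}=j\big]\le e^{48\theta^2W}\big(\mathbb E[g_j^2\mid\text{both hold }J']\big)^{1/2}.$$
Average over $j$ and $J'$, using the concavity of the square root. Since $J'$ is uniform, the run in which both hold $J'$ is distributed as the real run. ∎

## 4 A Lower Bound for Oblivious Analysts

**Theorem 4.1.** Let $\epsilon\le1$, $\sqrt m\le\alpha\le c\min\{m,n\}$, $\delta\le c/\alpha$ and $k\ge C\alpha^2$. Suppose that a possibly clocked mechanism for $k$ cut queries is $(\epsilon,\delta)$-differentially private, is obliviously $(\alpha,1/20)$-accurate, and makes at most $W$ updates. Then
$$W=\Omega\left(\frac{m^2}{\alpha^2}\log\frac n\alpha\right).$$

We deduce the theorem from a statement about grids.

**Lemma 4.2.** Let $b\ge32$, $\sqrt\mu\le\gamma\le a/640$, $\delta'\le1/(640\gamma)$ and $k\ge(4800\gamma)^2$. Put $\theta=40\gamma/\mu$. If a possibly clocked grid mechanism for $k$ queries is $(2,\delta')$-differentially private, is obliviously $(\gamma,1/5)$-accurate, and makes at most $W$ updates, then
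$$e^{48\theta^2W}\ge\frac{\sqrt{\mu b}}{1280\,\gamma}.$$

The analyst runs the following phase $k$ times.

> **Algorithm 1: One round of the oblivious attack $A_J$**
>
> 1. Draw $\lambda\in[0,\theta]$ and $v\in\{\pm1\}^{db}$ uniformly.
> 2. Draw independent signs $u_1,\dots,u_a$ with means $h_i=\lambda s_i$.
> 3. Ask $(u,v)$. Set $\psi=1$ if the answer exceeds $20\gamma$, and $\psi=0$ otherwise.

Since $\theta\le1/(16d)$ and $|s_i|\le d$, this attack is $\theta$-gentle.

Fix a round $t$ and a state $\sigma$. Let $\varphi(u,v)$ be the probability that $\psi=1$ when $(u,v)$ is asked in that round and state. Let $\partial_i\varphi$ be half the difference between its values at $u_i=1$ and at $u_i=-1$. Define the *influence* of the cell $(i,j)$ by
$$X^t_{ij}(\sigma,J)=\mathbb E_{\lambda,v,u}\big[v_j\,\partial_i\varphi(u,v)\big].$$
The function $\partial_i\varphi$ does not depend on $u_i$. Hence, for fixed $\sigma$, the influence $X^t_{ij}$ does not depend on row $i$ of $J$.

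For fixed $\lambda$ and $v$, put $y_i=\mathbb E_u\,\partial_i\varphi$. Since $\varphi$ is affine in each $u_i$,
$$y_i=\frac{\partial}{\partial h_i}\mathbb E_u\varphi=\mathbb E_u\Big[\varphi\cdot\frac{u_i-h_i}{1-h_i^2}\Big].\tag{2}$$

### 4.1 Utility Analysis

We show that the total squared influence is small, while accuracy forces a large influence on the cells chosen by $J$.

**Claim 4.3.** For all $t,\sigma,J$, we have $\sum_{i,j}(X^t_{ij})^2\le1$.

*Proof.* Given $\lambda$ and $v$, the variables $(u_i-h_i)/\sqrt{1-h_i^2}$ are orthonormal and have mean zero. By (2) and Bessel's inequality,
$$\sum_i(1-h_i^2)\,y_i^2\le\operatorname{Var}_u\varphi\le\tfrac14,$$
so $\sum_iy_i^2\le1$. Next, $X^t_{ij}=\mathbb E[v_jy_i]$ and the $v_j$ are orthonormal. Hence $\sum_j(X^t_{ij})^2\le\mathbb Ey_i^2$. Sum over $i$. ∎

**Claim 4.4.** For every $t$,
$$\mathbb E_{\rm real}\sum_{i,r}X^t_{i,J_{ir}}(\sigma_{t-1},J)\ge\frac1{2\theta}.$$

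*Proof.* Let $F(\lambda)=\mathbb E_{v,u}\varphi$. By (2) and the chain rule, $F'(\lambda)=\mathbb E_v\sum_is_iy_i$. Therefore
$$\sum_{i,r}X^t_{i,J_{ir}}=\frac1\theta\int_0^\theta F'(\lambda)\,d\lambda=\frac{F(\theta)-F(0)}{\theta}.$$
It suffices to show that $\mathbb E_{\rm real}F(\theta)\ge3/4$ and $\mathbb E_{\rm real}F(0)\le1/4$.

Fix $\lambda$, and consider the true value $q=q(u,v)$ for random $J,v,u$. We have
$$s_i^2=d+2\sum_{r<r'}v_{J_{ir}}v_{J_{ir'}}.$$
Thus $\mathbb Es_i^2=d$ and $\operatorname{Var}(s_i^2)\le2d^2$. Two distinct rows agree in two given blocks with probability $b^{-2}$, so $\operatorname{Cov}(s_i^2,s_{i'}^2)\le2d^2/b^2$ for $i\ne i'$.

Given $J$ and $v$, the value $q$ has mean $\lambda\sum_is_i^2$ and variance at most $\sum_is_i^2$. Hence $\mathbb Eq=\lambda\mu$, and
$$\operatorname{Var}q\le\mu+\theta^2\Big(2ad^2+\frac{2\mu^2}{b^2}\Big)\le\frac32\gamma^2+\frac{3200\gamma^2}{b^2}\le5\gamma^2 .$$
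By Chebyshev's inequality, $|q-\lambda\mu|\le10\gamma$ except with probability $1/20$.

Oblivious accuracy holds for every query sequence. In particular, it holds when the first $t-1$ queries come from Algorithm 1 and query $t$ is drawn with our fixed $\lambda$. So answer $t$ is within $11\gamma$ of $\lambda\mu$ with probability at least $1-\frac15-\frac1{20}=\frac34$. Apply this with $\lambda\mu=40\gamma$ and with $\lambda\mu=0$. ∎

### 4.2 Privacy Analysis

The influences are functions of the hidden state, but the analyst can estimate their averages over time. This allows us to compare the real and hybrid runs.

*Proof of Lemma 4.2.* For each slot, define the score
$$Y_{ir}=\frac1k\sum_{t=1}^k\psi^t\,v^t_{J_{ir}}\,\frac{u_i^t-h_i^t}{1-(h_i^t)^2},$$
where superscripts indicate the round. For fixed $J$, this is a function of the analyst's view.

Each summand has absolute value at most 2. By (2), its conditional mean given the past is $X^t_{i,J_{ir}}(\sigma_{t-1},J)$, in either run. Martingale differences are orthogonal, so $Y_{ir}$ differs from the average of these conditional means by at most $2/\sqrt k$ in expectation. Using (1) and then Lemma 3.5,
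$$
\begin{aligned}
\mathbb E_{\rm real}Y_{ir}&\le e^2\,\mathbb E_{\rm hyb}|Y_{ir}|+2\delta'\\
&\le\frac8k\sum_t\mathbb E_{\rm hyb}\big|X^t_{i,J_{ir}}\big|+\frac{15}{\sqrt k}+2\delta'\\
&\le\frac{8e^{48\theta^2W}}{k}\sum_t\Big(\frac1b\,\mathbb E_{\rm real}\sum_{j\in C_r}(X^t_{ij})^2\Big)^{1/2}+\frac{15}{\sqrt k}+2\delta'.
\end{aligned}
$$
Average over the $\mu$ slots. Apply Claim 4.4 on the left, and concavity and Claim 4.3 on the right. This gives
$$\frac1{80\gamma}=\frac1{2\theta\mu}\le\frac{8e^{48\theta^2W}}{\sqrt{\mu b}}+\frac{15}{\sqrt k}+2\delta'.$$
Each of the last two terms is at most $1/(320\gamma)$, and the lemma follows. ∎

*Proof of Theorem 4.1.* Apply Lemma 3.2 with $\kappa=1$ and
$$a=\min\{m,\lfloor n/2\rfloor\},\qquad d=\lfloor m/a\rfloor,\qquad b=\big\lfloor\lfloor n/2\rfloor/d\big\rfloor .$$
Put $\gamma=4\alpha$. We have $m/2\le\mu\le m$, so $\gamma\ge\sqrt\mu$ and $\theta=\Theta(\alpha/m)$.

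The hypotheses give $m\le c^2n^2$, $n\ge1/c$ and $a\ge\alpha/(3c)$. For small $c$, it follows that $b\ge32$ and $\gamma\le a/640$. The conditions on $\delta'=15\delta$ and on the number of queries also hold.

Finally, $db\ge n/6$, so
$$\frac{\mu b}{\gamma^2}\ge\frac{an}{96\alpha^2}\ge\frac1{288c}\cdot\frac n\alpha .$$
For small $c$, Lemma 4.2 gives $48\theta^2W\ge\frac12\log(n/\alpha)$. ∎

**Remark 4.5.** A mechanism makes at most one update per round. Applying Theorem 4.1 to the first $\lceil C\alpha^2\rceil$ rounds shows that, under its hypotheses, every mechanism has $\alpha=\Omega(\sqrt m\log^{1/4}(n/\alpha))$. This recovers, for online cut queries on sparse graphs, the fourth root of a logarithm that appears in the upper bound of [GRU12] and in the general lower bound of [BUV14].

## 5 A Lower Bound for Adaptive Analysts

No oblivious attack can work above the error of randomized response. An adaptive analyst can go further, by measuring the mechanism's errors and steering its queries towards them.

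**Theorem 5.1.** Let $n^{-1/2}\le\epsilon\le1$, $\delta\le c\epsilon$, $k\ge n^{16}$, and
$$1/\epsilon\le\alpha\le c\min\{m,\sqrt{mn/\epsilon}\}.$$
Suppose that an unclocked mechanism for $k$ cut queries is $(\epsilon,\delta)$-differentially private, is adaptively $(\alpha,1/3)$-accurate, and makes at most $W$ updates. Then
$$W=\Omega\left(\frac{m^2}{\alpha^2}\log\frac{n^2}m\right).$$

Again we work on a grid. Let $K=10^5$.

**Lemma 5.2.** Let $1\le\gamma\le a\sqrt d/(16K)$, and let $W\ge0$ be an integer. Put
$$\theta=K\gamma/\mu,\qquad R=(a\mu)^2,\qquad P=a\mu(W+1)+Kb\mu^2 .$$
If an unclocked grid mechanism for $P(aR+1)$ queries is $(2,1/8)$-differentially private, is adaptively $(\gamma,1/3)$-accurate, and makes at most $W$ updates, then
$$e^{48\theta^2W}\ge\sqrt b/16.$$

Let $\operatorname{clip}$ denote truncation to $[-\frac1{2\theta},\frac1{2\theta}]$. The hypotheses give $8\sqrt d\le\frac1{2\theta}\le\mu$, and in particular $\theta\le1/16$. The analyst runs $P$ passes of the following form.

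> **Algorithm 2: One pass of the adaptive attack $A_J$**
>
> 1. Draw $v\in\{\pm1\}^{db}$ uniformly.
> 2. **For** $i=1,\dots,a$:
>    - Ask $R$ *probes* $(u',v)$. In each probe, $u'$ begins with $u_1,\dots,u_{i-1}$, and its other coordinates are fresh uniform signs.
>    - Let $g_i$ be the average, over these probes, of $u'_i$ times the answer.
>    - Set $z_i=\operatorname{clip}(s_i-g_i)$, and draw a sign $u_i$ with mean $\theta z_i$.
> 3. Ask $(u,v)$.

Row $i$ of $J$ is used only to draw $u_i$, and $\operatorname{clip}$ is 1-Lipschitz. Hence the attack is $\theta$-gentle, with passes as phases.

If the answers were exact, $g_i$ would be an unbiased estimate of $s_i$. This suggests how to decode. For each slot, let $Y_{ir}\in\mathbb R^{C_r}$ be the vector
$$Y_{ir}(j)=v_j\cdot\operatorname{clip}\Big(g_i-\sum_{r'\ne r}v_{J_{ir'}}\Big).$$
Let $X_{ir}(\sigma,J)$ be its expectation over a pass that starts in state $\sigma$. The number $g_i$ is computed before row $i$ is used. Thus, for fixed $\sigma$, *the vector $X_{ir}(\sigma,J)$ does not depend on $J_{ir}$.*

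### 5.1 Utility Analysis

We show that in the real run, $X_{ir}$ is nevertheless usually close to the indicator vector $\mathbf 1_{J_{ir}}$.

Fix $\sigma$ and $J$. Call a pass *bad* if it contains an update or an answer with error greater than $\gamma$. Let $\rho=\rho(\sigma,J)$ be the probability that a pass from $\sigma$ is bad.

**Claim 5.3.** In a pass from $\sigma$,
$$\theta\sum_i\mathbb Ez_i^2\le3\gamma+5a\mu\rho.$$

*Proof.* First consider a *frozen* pass, in which the state is reset to $\sigma$ after every query. Couple it with the actual pass by using the same coins. If the actual pass is not bad, the two coincide. So every answer in the frozen pass has expected absolute error at most $\gamma+2\mu\rho$.

Let $f(u,v)$ be the expected answer in state $\sigma$. This is a single function because the mechanism is unclocked. Let $f_i$ be the average of $f(u',v)$ over all $u'$ that begin with $u_1,\dots,u_i$. Let $\bar g_i$ be the mean of $g_i$ in the frozen pass, given $v,u_1,\dots,u_{i-1}$. Then
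$$f_i-f_{i-1}=u_i\bar g_i,\qquad\mathbb E|g_i-\bar g_i|\le\mu/\sqrt R=1/a .$$

Accuracy of the last query gives $\mathbb E[q(u,v)-f_a]\le\gamma+2\mu\rho$. The first probe has a uniform $u'$, so its true value has mean zero, and $\mathbb Ef_0\le\gamma+2\mu\rho$. Adding these inequalities and telescoping,
$$2\gamma+4\mu\rho\ \ge\ \sum_i\mathbb E\big[u_i(s_i-\bar g_i)\big]\ =\ \theta\sum_i\mathbb E\big[z_i(s_i-\bar g_i)\big].$$
The equality holds because $s_i$ and $\bar g_i$ are determined before $u_i$ is drawn.

We have $z_i(s_i-g_i)\ge z_i^2$ and $\theta|z_i|\le\frac12$. So the right side is at least $\theta\sum_i\mathbb Ez_i^2-\frac12$. Since $\gamma\ge1$, the frozen pass satisfies
$$\theta\sum_i\mathbb Ez_i^2\le3\gamma+4\mu\rho.$$

In either pass, $\theta z_i^2\le|z_i|/2\le\mu$. Returning to the actual pass therefore adds at most $a\mu\rho$. ∎

**Claim 5.4.** In a pass from $\sigma$,
$$\sum_{i,r}\big\|X_{ir}(\sigma,J)-\mathbf 1_{J_{ir}}\big\|_2^2\le4\sum_i\mathbb Ez_i^2.$$

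*Proof.* The argument of $\operatorname{clip}$ in the definition of $Y_{ir}$ is $g_i-s_i+v_{J_{ir}}$. Define
$$\omega_{ir}=\big[\operatorname{clip}(g_i-s_i+v_{J_{ir}})-\operatorname{clip}(g_i-s_i)\big]-v_{J_{ir}}.$$
The bracket lies between $0$ and $v_{J_{ir}}$, so $|\omega_{ir}|\le1$. Moreover, $\omega_{ir}=0$ unless $|z_i|>\frac1{2\theta}-1\ge\sqrt d$. Hence $\omega_{ir}^2\le z_i^2/d$.

Now $Y_{ir}(j)=v_j(v_{J_{ir}}-z_i+\omega_{ir})$, so
$$X_{ir}(j)-\mathbf 1_{J_{ir}}(j)=-\mathbb E[v_jz_i]+\mathbb E[v_j\omega_{ir}].$$
Fix $i$, and sum squares over all $r$ and all $j\in C_r$. By Bessel's inequality, the first terms contribute at most $\mathbb Ez_i^2$. The second terms contribute at most $\sum_r\mathbb E\omega_{ir}^2\le\mathbb Ez_i^2$. Finish with $(x+y)^2\le2x^2+2y^2$. ∎

Let $\bar Y_{ir}$ be the average of $Y_{ir}$ over the $P$ passes, and let
$$\bar X_{ir}=\frac1P\sum_{p=1}^PX_{ir}(\sigma_{p-1},J).$$
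The difference $\bar Y_{ir}-\bar X_{ir}$ is an average of martingale differences, and $\|Y_{ir}\|_2^2\le b\mu^2$. Hence, in both the real and the hybrid run,
$$\Pr\big[\|\bar Y_{ir}-\bar X_{ir}\|_2>\tfrac18\big]\le\frac{64\,b\mu^2}P\le\frac{64}K.\tag{3}$$

**Claim 5.5.** For some slot $(i,r)$,
$$\Pr_{\rm real}\big[\|\bar Y_{ir}-\mathbf 1_{J_{ir}}\|_2\le\tfrac14\big]\ge\tfrac58.$$

*Proof.* Let $I_p$ indicate that every answer before pass $p$ had error at most $\gamma$. At most $W+1$ passes are bad and have $I_p=1$. Therefore
$$\mathbb E\sum_pI_p\,\rho(\sigma_{p-1},J)\le W+1.$$
Put
$$Z_{ir}=\frac1P\sum_pI_p\,\big\|X_{ir}(\sigma_{p-1},J)-\mathbf 1_{J_{ir}}\big\|_2^2 .$$
By Claims 5.3 and 5.4,
$$\frac1\mu\sum_{i,r}\mathbb EZ_{ir}\le\frac4{\theta\mu}\Big(3\gamma+\frac{5a\mu(W+1)}P\Big)\le\frac{32}K .$$
Choose a slot with $\mathbb EZ_{ir}\le32/K$. By Markov's inequality, $Z_{ir}\le1/64$ except with probability $2048/K$.

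With probability at least $2/3$, all the $I_p$ equal one. In that case, convexity gives $\|\bar X_{ir}-\mathbf 1_{J_{ir}}\|_2^2\le Z_{ir}$. Together with (3), this shows that the event in the claim has probability at least $\frac23-\frac{2112}K\ge\frac58$. ∎

### 5.2 Privacy Analysis

*Proof of Lemma 5.2.* Take the slot given by Claim 5.5. For fixed $J$, the event in that claim is determined by the analyst's view. By privacy, it has probability at least $e^{-2}(\frac58-\frac18)$ in the hybrid run. By (3),
$$\Pr_{\rm hyb}\big[\|\bar X_{ir}-\mathbf 1_{J_{ir}}\|_2\le\tfrac38\big]\ge\frac1{2e^2}-\frac{64}K\ge\frac1{16}.$$

For $j\in C_r$, let $\chi_j(\vec\sigma,J)$ be the indicator that $\|\bar X_{ir}-\mathbf 1_j\|_2\le\frac38$. These functions do not depend on $J_{ir}$. Distinct indicator vectors are at distance $\sqrt2$, so at most one $\chi_j$ is nonzero. Lemma 3.5 gives
$$\frac1{16}\le\mathbb E_{\rm hyb}\,\chi_{J_{ir}}\le\frac{e^{48\theta^2W}}{\sqrt b}.\qquad∎$$

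*Proof of Theorem 5.1.* We may take $W$ to be an integer. Since $1\le\alpha\le cn^2$, choosing $c$ small makes $n$ as large as we need.

Let $c_0=2560^{-2}$ and $m_0=\min\{m,c_0n^2\}$, so that $m_0\ge c_0m$. Let $n_0=\lfloor n/2\rfloor$. Apply Lemma 3.2 with
$$\kappa=\lfloor1/\epsilon\rfloor,\qquad a=\min\{n_0,\lfloor m_0/\kappa\rfloor\},\qquad d=\Big\lfloor\frac{m_0}{\kappa a}\Big\rfloor,\qquad b=\Big\lfloor\frac{n_0}{\kappa d}\Big\rfloor .$$
Here $a\ge1$, because $m\ge\alpha/c\ge\kappa/c$. Put $\gamma=4\alpha/\kappa\ge1$. We have $m_0/2\le\kappa\mu\le m_0$, so $\theta=\Theta(\alpha/m)$. Also $15\kappa\delta\le1/8$. There are two cases.

- If $a<n_0$, then $d=1$ and $a\sqrt d=\mu\ge m_0/(2\kappa)$. Since $\kappa\le\sqrt n$, we have $b\ge\sqrt n/3$.
- If $a=n_0$, then $a\sqrt d=\sqrt{a\mu}\ge\sqrt{n_0m_0/(2\kappa)}$. Also $b\ge\lfloor n_0^2/m_0\rfloor\ge n^2/(10m_0)$, which gives $b/256\ge\sqrt{n^2/m_0}$.

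In both cases, $\log(b/256)\ge\frac18\log(n^2/m)$. Since $1/\epsilon\le2\kappa$, the hypothesis on $\alpha$ gives
$$\gamma\le4c\min\{m/\kappa,\sqrt{2mn/\kappa}\}.$$
For small $c$, this is at most $a\sqrt d/(16K)$ in both cases.

If $W>\mu^2\log n$, we are done, because $\mu\ge\mu/\gamma=\Omega(m/\alpha)$. Otherwise $P\le n^8$ and $aR+1\le n^7$, so the attack uses at most $4n^{15}\le k$ cut queries. Lemma 5.2 then gives $96\theta^2W\ge\log(b/256)$, which proves the theorem. ∎

**Remark 5.6.** In the first row of Table 1, take $m=\Theta(n^2)$. The lower bound is $\Omega(n^4/\alpha^2)$, which matches the Frieze/Kannan IDC. For $m\le n^{2-\Omega(1)}$, it is $\Omega((m/\alpha)^2\log n)$, which matches the multiplicative weights IDC.

## 6 An Iterative Construction Based on Randomized Response

We now give one algorithm that matches both lower bounds. It works for arbitrary linear queries. It runs multiplicative weights on an *active set* $U\subseteq\mathcal X$. An element leaves $U$ when its weight reaches a cap $\tau$, and is answered by randomized response from then on. With $\tau=\infty$, no element ever leaves, and the algorithm is a standard form of private multiplicative weights.

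> **Algorithm 3: Capped multiplicative weights, with parameters $\tau$ and $B$**
>
> **Initialize:** Set $U=\mathcal X$, $\eta=\alpha/(8m)$, and $w_x=m/N$ for all $x$. Draw $\widehat D_x=D_x+\mathrm{Lap}(2/\epsilon)$ independently for all $x$. Start the algorithm of Theorem 2.3 with privacy $(\epsilon/2,\delta)$, threshold $3\alpha/8$ and cutoff $B$.
>
> **On query $Q$:**
>
> 1. Let $\mathrm{err}=\sum_{x\in U}Q_x(D_x-w_x)$. Test $\mathrm{err}$, and if the reply is $\bot$, test $-\mathrm{err}$.
> 2. **If** $s\cdot\mathrm{err}$ received $\top$ for a sign $s$: multiply $w_x$ by $1+s\eta Q_x$ for all $x\in U$, remove from $U$ every $x$ with $w_x\ge\tau$, and return to step 1.
> 3. **Else:** output $\sum_{x\in U}Q_xw_x+\sum_{x\notin U}Q_x\widehat D_x$.
>
> If the sparse vector algorithm halts, answer $0$ from then on.

**Theorem 6.1.** Let $N\ge2$, $\epsilon\le1$, $0<\delta,\beta\le1/2$, and
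$$C\sqrt{\frac m\epsilon}\,\big(\log N\log(1/\delta)\big)^{1/4}\sqrt{\log(kN/\beta)}\ \le\ \alpha\ \le\ m.$$
Algorithm 3 is unclocked and $(\epsilon,\delta)$-differentially private. Its parameters can be set to give either of the following guarantees for $k$ linear queries.

(a) It is adaptively $(\alpha,\beta)$-accurate, and the number of updates is
$$O\left(\frac{m^2}{\alpha^2}\log\frac{2N}m\right).$$

(b) It is obliviously $(\alpha,\beta)$-accurate, and the number of updates is
$$O\left(\frac{m^2}{\alpha^2}\log\Big(2+\frac{N\log(4/\beta)}{\epsilon^2\alpha^2}\Big)\right).$$

*Proof.* **Privacy and updates.** The pair $(U,w)$ is determined by the queries and the earlier replies. So each tested function has sensitivity one. Even if $\widehat D$ were published at the start, the remaining interaction would be an adaptive use of Theorem 2.3. Privacy follows by composition. The state changes only on a reply of $\top$, so there are at most $B$ updates.

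**Parameters.** Let $\ell=\log(4/\beta)$. The hypothesis and the inequality $\alpha m\ge\alpha^2$ give $\epsilon\alpha\ge128\ell$.

For (a), set $\tau=\infty$ and $\xi=1$. For (b), set
$$F=\min\Big\{N,\frac{\epsilon^2\alpha^2}{128\ell}\Big\}\ge1,\qquad\tau=\frac{4m}N\Big(\frac NF\Big)^2,\qquad\xi=2\tau .$$
In both cases, let
$$L=1+\log(\xi N/m),\qquad B=\lfloor64(m/\alpha)^2L\rfloor+1.$$
These values of $B$ are the claimed update bounds.

We have $L=O(\log N)$, and there are at most $2(k+B)$ tests. So the hypothesis on $\alpha$ gives $\Delta\le\alpha/8$ in Theorem 2.3, with failure probability $\beta/2$. Call the run *good* if the guarantee of that theorem holds. In a good run, a reply of $\top$ implies $s\cdot\mathrm{err}\ge\alpha/4$, and two replies of $\bot$ imply $|\mathrm{err}|\le\alpha/2$.

**The potential.** Define
$$\Phi=\sum_{x\in U}\Big(D_x\log\frac{\xi}{w_x}+w_x\Big).$$
Initially $\Phi\le mL$. Every term is nonnegative. In case (a), this is because $D_x\in\{0,1\}$ and $w-\log w\ge0$. In case (b), it is because $w_x\le2\tau$ at all times.

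We have $\log(1+y)\ge y-y^2$ for $|y|\le\frac12$. So in a good run, each multiplication step changes $\Phi$ by at most
$$-\eta\,s\cdot\mathrm{err}+\eta^2m\le-\frac{\eta\alpha}4+\eta^2m=-\frac{\alpha^2}{64m}.$$
Each removal of an element lowers $\Phi$ by at least $\tau$. A good run therefore has fewer than $B$ replies of $\top$, and never halts. In case (a), the error of each answer is $|\mathrm{err}|\le\alpha/2$, and this proves (a).

**The removed elements.** In case (b), a good run removes at most $mL/\tau$ elements. With $y=N/F\ge1$,
$$\frac{mL}\tau=\frac{N\,(1+\log(8y^2))}{4y^2}\le\frac Ny=F .$$
For a fixed query sequence, the evolution of $U$ and the event that the run is good are independent of the noise in $\widehat D$. Condition on a good evolution. The remaining error in a given answer is
$$Z=\sum_{x\notin U}Q_x(\widehat D_x-D_x),$$
which is a sum of at most $F$ independent terms.

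A $\mathrm{Lap}(\nu)$ variable has moment generating function $(1-\nu^2t^2)^{-1}\le e^{2\nu^2t^2}$ for $|\nu t|\le\frac12$. Take $\nu=2/\epsilon$ and $t=4\ell/\alpha$. Then
$$\Pr[|Z|>\alpha/2]\le2\exp\Big(-2\ell+\frac{128F\ell^2}{\epsilon^2\alpha^2}\Big)\le2e^{-\ell}=\frac\beta2 .$$
This proves (b). ∎

**Corollary 6.2.** Under the assumptions in its caption, Table 1 gives the optimal number of updates.

*Proof.* Set $N=\binom n2$ and $\beta=1/20$ in Theorem 6.1. Its lower condition on $\alpha$ becomes $\alpha\ge C\sqrt m\log n$, where $C$ depends on $\epsilon$ and on the exponents in $k$ and $\delta$. Part (a) matches Theorem 5.1, and part (b) matches Theorem 4.1. ∎

**Remark 6.3.** Applying (b) with $\beta/k$ in place of $\beta$ makes all $k$ answers accurate simultaneously. In the setting of Table 1, this adds only $O(\log\log n)$ to the factor $\log(n/\alpha)$.

## 7 Towards Removing the Remaining Restrictions

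Theorem 5.1 is proved only for unclocked mechanisms, because Claim 5.3 needs the expected answer to be a fixed function between updates. Theorem 4.1 allows a clock and also applies to adaptively accurate mechanisms. In the setting of Table 1, it already gives the tight adaptive bound whenever $\alpha\le n^{1-\Omega(1)}$. For larger $\alpha$, we do not know whether a free round counter helps against adaptive analysts. We regard this as the main open question.

Two quantitative gaps also remain. Theorem 4.1 matches Theorem 6.1(b) only for constant $\epsilon$. And while the oblivious attack uses only $O(\alpha^2)$ queries, the adaptive attack uses a large polynomial number, which we have not optimized. It would be interesting to know how few adaptive queries suffice to force the full number of updates.
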